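# Structured Prediction: From Linear Orderings Back to Gaussian Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized training for structured prediction takes the maximum loss over a few sampled outputs. In the analysis of Honorio and Jaakkola [8], the proposal distribution sees only the ordering of the outputs by score. The quantity to be bounded, the Gibbs decoder distortion under Gaussian perturbations, depends on the scores themselves. We ask how many sampled outputs make up for this missing information. With $\ell$ binary features, at most $s$ of them active in any output, the worst-case answer is $\Theta(s^2\log(e\ell/s))$. One explicit proposal attains the upper bound for every distortion function and every noise level. The analysis rests on an exact identity for the records of a Gaussian process, which also gives a dimension-free bound on the smoothed number of Pareto optima. As a consequence, we obtain a PAC-Bayes bound without the maximal distortion and low norm assumptions of [8].

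## 1 Introduction

Many search procedures for structured outputs use a model only to decide which of two candidates is better. Randomized greedy parsing [15] is an example. Such a procedure behaves identically on any two parameters that rank the outputs in the same way. Under noise, however, the two parameters can lead to very different predictions. This paper determines how different they can be.

We use the setting of [8, 10]. Pairs $(x,y)$ come from a distribution $D$, and the training set $S$ has $n$ independent pairs. Each input $x$ has a finite set $\mathcal Y(x)$ of feasible outputs, which contains $y$. Distinct outputs have distinct feature vectors $\phi(x,y)\in\mathbb R^\ell$. A parameter $w$ defines the decoder

$$f_w(x)\equiv\arg\max_{y\in\mathcal Y(x)}\phi(x,y)\cdot w.$$

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^\ell$. For a fixed input $x$, let $q_w$ be the law of $f_{w+g}(x)$. If $Q(w)$ is the law of $\alpha w+g$ for some $\alpha>0$, the Gibbs decoder distortion is

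$$L(Q(w),D)\equiv\mathbb E_{(x,y)\sim D}\,\mathbb E_{y'\sim q_{\alpha w}}[d(y,y')],$$

where the distortion function $d$ takes values in $[0,1]$. Define the margin loss

$$d_w(x,y,\hat y)\equiv d(y,\hat y)\;1\big(\|\phi(x,y)-\phi(x,\hat y)\|_1\ge(\phi(x,y)-\phi(x,\hat y))\cdot w\big).$$

McAllester [10] bounds $L(Q(w),D)$ through the maximum of this loss over $\mathcal Y(x)$. Honorio and Jaakkola [8] use the maximum over a random subset instead.

Let $\pi(w,x)$ list the outputs by decreasing score, with ties broken lexicographically by feature vector. Assumption 3 of [8], the *linearly inducible ordering* assumption, lets the proposal distribution depend on $w$ only through this list. It was introduced in order to count proposal distributions, and it is retained in [4, 7]. To measure its cost, we make the following definition.

**Definition 1.** Fix $x$. An *ordinal sampler* assigns to each ordering $\pi$ a random nonempty set $T(\pi)\subseteq\mathcal Y(x)$. It is *$\varepsilon$-sound* for $d$ if, for all $w$ and all $y\in\mathcal Y(x)$,

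$$\mathbb E_{y'\sim q_w}[d(y,y')]\le\mathbb E\Big[\max_{\hat y\in T(\pi(w,x))}d(y,\hat y)\Big]+\varepsilon.\tag{1}$$

As in [8], the sampler does not see the true output $y$. Since $d_w\le d$, any bound with the margin loss on the right-hand side implies eq.(1).

The whole set $\mathcal Y(x)$ is always sound, but is typically exponentially large. **How small can a sound ordinal sampler be?**

Section 2 gives a sampler whose expected size is controlled by the squared Gaussian width of the feature vectors. For binary features with at most $s$ ones, this size is $O(s^2\log(e\ell/s))$. Section 3 proves a matching lower bound for all $1\le s\le\ell$. Section 4 derives a generalization bound, and Section 5 gives examples. All proofs are in Appendix A.

## 2 From Linear Orderings to Gaussian Records

Fix $x$ and an ordering $\pi=(y_1,\dots,y_r)$. Call $y_i$ a *record* if

$$\phi(x,y_i)\cdot g>\phi(x,y_j)\cdot g\quad\text{for all }j<i.$$

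Let $\mathrm{Rec}(\pi,g)$ be the set of records. Define its expected size and the *record proposal* by

$$\rho(\pi)\equiv\mathbb E|\mathrm{Rec}(\pi,g)|,\qquad R_\pi(y)\equiv\frac{\mathbb P[y\in\mathrm{Rec}(\pi,g)]}{\rho(\pi)}.$$

An output can win after perturbation only if the noise favors it over every output ranked above it. This gives our first result.

**Theorem 1.** *Let $\pi=\pi(w,x)$. Almost surely $f_{w+g}(x)\in\mathrm{Rec}(\pi,g)$, and thus $q_w\le\rho(\pi)R_\pi$ pointwise. Let $T$ consist of $n'$ independent draws from $R_\pi$. For every $\Gamma:\mathcal Y(x)\to[0,1]$,*

$$\mathbb E_{q_w}[\Gamma]\le\mathbb E\Big[\max_{\mathrm{Rec}(\pi,g)}\Gamma\Big]\qquad\text{and}\qquad\mathbb E_{q_w}[\Gamma]\le\mathbb E\Big[\max_T\Gamma\Big]+e^{-n'/\rho(\pi)}.$$

Hence the record set is $0$-sound for every distortion, and $\lceil\rho(\pi)\log(1/\varepsilon)\rceil$ independent draws are $\varepsilon$-sound. Rescaling $w$ does not change $\pi$, so the same sampler serves every noise level.

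It remains to count the records. The variables $\phi(x,y)\cdot g$ are strongly dependent, and they arrive in an arbitrary order. Let

$$\omega\equiv\mathbb E\max_{y\in\mathcal Y(x)}\phi(x,y)\cdot g$$

be the Gaussian width. Let $\Delta$ and $\sigma$ be the largest and smallest Euclidean distances between distinct feature vectors.

**Theorem 2.** *Let $\pi$ be any fixed ordering of $r\ge2$ outputs. Let $z_1,\dots,z_t$ be the feature vectors of the records, in order, and put $z_0\equiv z_t$. Then*

$$\mathbb E\sum_{j=1}^t\|z_j-z_{j-1}\|_2^2=\mathbb E\sum_{j=1}^t\big((z_j-z_{j-1})\cdot g\big)^2.\tag{2}$$

*Consequently,*

$$\omega^2-\Delta^2\le\mathbb E\sum_{j=2}^t\|z_j-z_{j-1}\|_2^2\le2\omega^2+\Delta^2,\tag{3}$$

$$\rho(\pi)\le\bar\rho\equiv1+\frac{2\omega^2+\Delta^2}{\sigma^2}.\tag{4}$$

Eq.(2) would be immediate for a closed polygon chosen independently of $g$. Here the polygon is selected by $g$, and the identity still holds. No integrality or independence of the features is needed.

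Now suppose that the features are binary, with at most $s$ ones. Then $\omega^2\le2s\log r$, $\Delta^2\le2s$, $\sigma\ge1$ and $r\le(e\ell/s)^s$. Therefore

$$\rho(\pi)\le1+2s+4s\log r\le7s^2\log(e\ell/s).\tag{5}$$

## 3 From One Ordering to Many Gibbs Decoders

A large number of records does not by itself rule out a smaller sampler, since linear parameters might be unable to reach most of them. A lower bound needs many parameters that share an ordering and whose perturbed decoders concentrate on disjoint sets. The next theorem provides as many as eq.(5) allows.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For all integers $1\le s\le\ell$, there exist an output space with features in $\{0,1\}^\ell$ having at most $s$ ones, a partition of it into classes $\mathcal Y_1,\dots,\mathcal Y_N$, and parameters $w_1,\dots,w_N$ such that:*

1. *$N\ge c_0\,s^2\log(e\ell/s)$.*
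2. *All the $w_c$ have the same Euclidean norm and induce the same ordering $\pi$, without ties.*
3. *$q_{w_c}(\mathcal Y_c)\ge3/4$ for every $c$.*

*Moreover, there is a metric $d$ with values in $[0,1]$ for which every $1/8$-sound ordinal sampler has $\mathbb E|T(\pi)|\ge N/8$.*

The lower bound allows arbitrary dependence among the sampled outputs. It also holds if the sampler is told $\|w\|_2$, which [8] uses to set the number of draws.

Together, Theorems 1–3 show that the worst-case expected size of the best $\varepsilon$-sound ordinal sampler is $\Theta(s^2\log(e\ell/s))$ for every $\varepsilon\in[0,1/8]$. For fixed $\varepsilon\in(0,1/8]$, the same is true of independent draws from a proposal distribution. Without a restriction on $s$, the rate is $\Theta(\ell^2)$.

The construction is a product of components. In each component, moving to the next state gains a predictable amount of Gaussian score. The parameter charges less or more than this amount, and so controls the state that the perturbed decoder picks. The gains decrease geometrically across components, which makes the unperturbed ordering lexicographic whichever charges are used. The main difficulty is to produce a predictable gain as small as $2^{-i}$ from only $O(2^i)$ binary choices.

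## 4 From Records to a PAC-Bayes Bound

We now draw the Gaussian vectors once and allow the learned parameter to depend on them.

**Theorem 4.** *Assume $|\mathcal Y(x)|\le r$ for all $x$. Fix $\delta\in(0,1)$ and integers $n\ge2$, $J\ge1$ and $1\le k\le\ell$. For each training pair, independently draw $J$ standard Gaussian vectors, and let $T(w,x)$ be the union of their record sets under $\pi(w,x)$. With probability at least $1-\delta$, every $w$ with $\|w\|_0\le k$ and $0<\|w\|_2^2\le n$ satisfies*

$$
\begin{aligned}
L(Q(w),D)\le{}&\frac1n\sum_{(x,y)\in S}\max_{\hat y\in T(w,x)}d_w(x,y,\hat y)+\frac{\|w\|_2^2}{n}\\
&+\sqrt{\frac{\|w\|_2^2\log(2n\ell/\|w\|_2^2)+\log(2n/\delta)}{2(n-1)}}+\sqrt{\frac{k\log(3n\ell r^2)+\log(2/\delta)}{2nJ}},
\end{aligned}
$$

*where $Q(w)$ is centered at $\alpha w$ with $\alpha=\sqrt{2\log(2n\ell/\|w\|_2^2)}$.*

Theorem 2 of [8] also requires the maximal distortion and low norm assumptions. Its proof argues that, with probability at least $1-1/\sqrt n$, some draw has loss exactly one. It therefore concerns the regime in which the sampled loss is close to its largest possible value. Theorem 4 needs neither assumption, and it applies when the training loss is small or zero.

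Sparsity of $w$ is optional as well. With $k=\ell$ and $J\ge\ell\log(3n\ell r^2)$, the last term is at most $\sqrt{(1+\log(2/\delta))/(2n)}$.

## 5 Examples

### 5.1 Examples of Output Spaces

In the simplest case, the record proposal is exactly optimal.

**Claim 1 (Affinely independent features).** *Suppose the feature vectors are affinely independent. Then $\rho(\pi)$ is the least $C$ for which some distribution $R$ satisfies $q_w\le CR$ for all $w$ inducing $\pi$. For $r$ classes with one indicator feature each, $\rho(\pi)=\sum_{i\le r}1/i$ and $R_\pi(y_i)\propto1/i$.*

The next claim treats the three types of outputs studied in [8].

**Claim 2 (Trees, graphs and sets).** *With one indicator feature per edge or element, every ordering satisfies:*

- *$\rho(\pi)=O(v^2\log v)$ for directed spanning trees on $v$ nodes;*
- *$\rho(\pi)=O(b^2v^2\log v)$ for directed acyclic graphs on $v$ nodes with at most $b$ parents per node;*
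- *$\rho(\pi)=O(b^2\log(ev/b))$ for sets of $b$ elements out of $v$.*

### 5.2 An Example of Efficient Sampling

Suppose the outputs are the source-to-sink paths of an acyclic graph, and features add along edges. Sequence labeling has this form. Assume that every node lies on such a path. Two paths from the source to the same node can be compared under $\pi$ by appending a common suffix. The following is the dominance recursion of Nemhauser and Ullmann [11], applied to paths.

> **Algorithm 1.** Sampling the record set for paths
>
> **Input:** the graph, and comparison access to $\pi(w,x)$
>
> 1. Draw $g$. Give the source a list containing the empty path.
> 2. For each other node $u$, in topological order:
>    - Extend the lists of its predecessors along the edges into $u$.
>    - Merge the extended lists according to $\pi(w,x)$.
>    - Keep the paths whose $g$-score exceeds that of every earlier path.
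>
> **Output:** the list at the sink

**Claim 3 (Paths).** *On a graph with $E$ edges, Algorithm 1 returns $\mathrm{Rec}(\pi(w,x),g)$ after $O(\bar\rho\,E\log(2E))$ comparisons in expectation.*

### 5.3 An Example from Smoothed Analysis

Records are the Pareto optima of a problem with two criteria: a fixed ranking and a random profit. The argument for Theorem 2 also allows the profit to have a nonzero mean.

**Claim 4 (Pareto optima).** *Fix any ranking of a finite set in $\mathbb R^\ell$ with width $\omega$, diameter $\Delta$ and separation $\sigma$. Give the point $a$ the profit $\mu(a)+\tau\,a\cdot g$, where $\tau>0$ and $\max\mu-\min\mu\le\Lambda$. The expected number of Pareto optima is at most*

$$1+\frac{2(\omega^2+\Delta^2+\omega\Lambda/\tau)}{\sigma^2}.$$

Take binary vectors with at most $s$ ones, a linear $\mu$ with coefficients in $[-1,1]$, and $\tau\le1$. The bound becomes

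$$O\Big(s^2\log(e\ell/s)+s^2\sqrt{\log(e\ell/s)}\,/\tau\Big).$$

The bound of Beier, Röglin, Rösner and Vöcking [2] is $O(\ell^2/\tau)$ in this setting. Claim 4 recovers it at $s=\ell$, and depends only logarithmically on $\ell$ for fixed $s$. Their result also covers non-Gaussian noise, which ours does not.

## 6 Discussion

**Computational Complexity.** Our results count outputs, and they do not make hard inference problems easy. Suppose $q_w\le CR$ for all $w$ inducing a given strict ordering. Scaling $w$ up shows that $R$ gives the best output probability at least $1/C$. For polynomial $C$, an efficient sampler for $R$ would thus give efficient randomized inference.

**Previous Work.** The ordering assumption of [8] was carried over to latent variables in [4] and to Gumbel perturbations in [7]. These works obtain their bounds from further conditions that relate the proposal to the true output. To our knowledge, the cost of the ordering assumption itself has not been studied.

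The first statement of Theorem 1 is the familiar fact that maximizing a sum of two criteria yields a Pareto optimum. Normalizing a pointwise envelope of a family of distributions is Shtarkov's idea [14]. The harmonic count of independent records is classical [13].

The closest quantitative results come from smoothed analysis. Combined with Theorem 1, the bound of [2] would already give $O(\ell^2)$ outputs for binary features. For spanning trees this is $O(v^4)$, against $O(v^2\log v)$ in Claim 2. Beier and Vöcking [3] exhibit random knapsack instances with $\Omega(\ell^2)$ Pareto optima. As explained in Section 3, such a count does not imply a lower bound for samplers. Our Lemma 2 is in the spirit of the small integrality gaps of random knapsack problems [9].

Integration by parts for Gaussian maxima is a standard tool, used for instance to analyze perturbed leaders in [1]. Gaps and near-maximizers in a single Gaussian maximization are studied in [5, 6, 12]. We are not aware of an earlier form of eq.(2).

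**Concluding Remarks.** Theorem 3 is a worst case over output spaces and distortions. Particular choices, such as trees under Hamming distortion, may admit smaller samplers. It also remains open whether record sets for directed spanning trees can be generated in polynomial time from comparisons alone.

## A Detailed Proofs

Distinct feature vectors almost surely receive distinct perturbed scores, so we ignore such ties.

### A.1 Proof of Theorem 1

Write $a_i=\phi(x,y_i)$ and suppose $f_{w+g}(x)=y_i$. For $j<i$ we have

$$(a_i-a_j)\cdot g>(a_j-a_i)\cdot w\ge0.$$

Thus $y_i$ is a record. This proves the pointwise bound and the first inequality.

For the second inequality, let $\gamma=n'/\rho(\pi)$ and $p(z)=q_w(\Gamma>z)$. Since $R_\pi(\Gamma>z)\ge p(z)/\rho(\pi)$,

$$\mathbb E\max_T\Gamma\ge\int_0^1\big(1-e^{-\gamma p(z)}\big)\,dz\ge(1-e^{-\gamma})\int_0^1p(z)\,dz\ge\mathbb E_{q_w}[\Gamma]-e^{-\gamma}.$$

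The middle step uses concavity of $p\mapsto1-e^{-\gamma p}$ on $[0,1]$. ∎

### A.2 Proof of Theorem 2

We use two standard facts about a Lipschitz function $F$. Gaussian integration by parts states that $\mathbb E[(a\cdot g)F(g)]=\mathbb E[a\cdot\nabla F(g)]$. The Gaussian Poincaré inequality states that $\mathrm{Var}\,F(g)\le\mathbb E\|\nabla F(g)\|_2^2$.

Let $a_i=\phi(x,y_i)$. All quantities in the theorem are invariant under translation, so assume $a_1=0$. Let $M_i=\max_{j\le i}a_j\cdot g$, and let $A_i$ be the vector attaining this maximum. Then $M_i$ is Lipschitz and $\nabla M_i=A_i$ almost everywhere. Integration by parts gives

$$\mathbb E[(a_i\cdot g)(M_i-M_{i-1})]=\mathbb E[a_i\cdot(A_i-A_{i-1})].\tag{6}$$

If $y_i$ is not a record, both differences vanish. If it is a record, then $a_i\cdot g=M_i$ and $a_i=A_i$. Hence

$$\mathbb E[M_i(M_i-M_{i-1})]=\mathbb E[A_i\cdot(A_i-A_{i-1})].$$

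Apply $2a\cdot(a-b)=\|a-b\|_2^2+\|a\|_2^2-\|b\|_2^2$ on both sides, and sum over $i$. Since $M_1=0$ and $A_1=0$,

$$\mathbb E\Big[\sum_{i=2}^r(M_i-M_{i-1})^2+M_r^2\Big]=\mathbb E\Big[\sum_{i=2}^r\|A_i-A_{i-1}\|_2^2+\|A_r\|_2^2\Big].\tag{7}$$

The nonzero differences correspond to consecutive records, and $A_r=z_t-z_1$. Thus eq.(7) is eq.(2).

The increments of $M_i$ are nonnegative and sum to $M_r$. So the left-hand side of eq.(7) lies between $\mathbb EM_r^2$ and $2\,\mathbb EM_r^2$. Jensen's inequality and the Poincaré inequality give

$$\omega^2\le\mathbb EM_r^2\le\omega^2+\mathbb E\|A_r\|_2^2.$$

Since $\|A_r\|_2\le\Delta$, eq.(3) follows. Each of the $t-1$ steps has length at least $\sigma$, which gives eq.(4). ∎

### A.3 Proof of Theorem 3

We prove two lemmas and then assemble the output space.

Let $\psi$ and $\Psi$ be the standard Gaussian density and upper tail. Fix $\lambda\ge1$. A *group of level* $\mu\ge\lambda$ is a set of $n_\mu\equiv\lceil1/\Psi(\mu)\rceil$ features. Its *value* is $\lambda$ times the largest coordinate of $g$ on these features. Different groups are always disjoint.

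**Lemma 1.** *The value $X$ of a group of level $\mu$ satisfies $\mathbb E\,e^{|X-\lambda\mu|/2}\le4$. The difference of the values of two groups of level $\lambda$ has density at least $\kappa\equiv e^{-18}$ on $[0,2]$.*

*Proof.* We have $n_\mu\Psi(\mu)\le2$ and $n_\mu\psi(\mu)\ge\psi(\mu)/\Psi(\mu)\ge\mu$. For $u\ge0$,

$$\mathbb P[X/\lambda>\mu+u]\le n_\mu\Psi(\mu+u)\le2e^{-\mu u}.$$

The function $\log(1-\Psi)$ is concave and negative, and its slope at $\mu$ is at least $\psi(\mu)$. Therefore

$$\mathbb P[X/\lambda<\mu-u]=(1-\Psi(\mu-u))^{n_\mu}\le e^{-u\,n_\mu\psi(\mu)}\le e^{-\mu u}.$$

As $\mu\ge\lambda$, we get $\mathbb P[|X-\lambda\mu|>t]\le3e^{-t}$. Integrating this tail proves the first statement.

For $\mu=\lambda$ and $t\in[0,3]$, the density of $X-\lambda^2$ at $t$ is

$$\frac{n_\lambda}{\lambda}\,\psi(\lambda+t/\lambda)\,\big(1-\Psi(\lambda+t/\lambda)\big)^{n_\lambda-1}\ge e^{-t-t^2/2}\,(1-\Psi(\lambda))^{1/\Psi(\lambda)}\ge\frac{e^{-7.5}}4\ge e^{-9}.$$

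In the convolution formula for the difference of two such variables, restrict the subtracted variable to $[0,1]$. This proves the second statement. ∎

The next lemma builds a knapsack problem in which one more unit of capacity has a small and predictable value.

**Lemma 2.** *Fix a continuous distribution with density at least $\kappa$ on $[0,2]$. Let $i\ge1$ be an integer, and let $\eta>0$ and $\theta$ satisfy $[\theta-\eta,\theta+\eta]\subseteq[1,2]$. There exist $O(2^i/\eta^3)$ items, a vector $u$ of positive integer weights, and an integer $t$, with the following property. For a vector $Z$ of independent item values from the given distribution, the problems*

$$V(b)\equiv\max\{Z\cdot z: z\text{ binary},\ u\cdot z=t+b\},\qquad b\in\{0,1\},$$

*are both feasible, and with probability at least $1-\eta$,*

$$2^{-i}(\theta-\eta)<V(1)-V(0)<2^{-i}(\theta+\eta).$$

*Proof.* **The items.** Define

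$$m_j=\Big\lceil\frac{16(j+2)^4}{\kappa\eta^2}\Big\rceil\quad(0\le j<i),\qquad m=\sum_{j<i}m_j,\qquad\zeta=\frac{\eta}{i+1},\qquad B=\Big\lceil\frac{4m}{\kappa\zeta}\Big\rceil.$$

For $j<i$, block $j$ has $2^{i-j}m_j$ items of weight $2^j$. Block $i$ has $B$ items of weight $2^i$. The lower blocks contain $O(2^i/\eta^2)$ items in total, and $B=O(i^6/\eta^3)=O(2^i/\eta^3)$.

Let $\beta$ be the probability that an item value exceeds $\theta$, and put $t=2^i\lfloor\beta B\rfloor$. Selecting $\lfloor\beta B\rfloor$ items of block $i$ and $b$ items of block $0$ shows feasibility. The lower blocks have total weight $2^im$. Hence every feasible solution selects $\nu$ items of block $i$, where

$$\beta B-m-1<\nu\le\beta B.\tag{8}$$

**A good event.** The *ratio* of an item in block $j$ is $2^{i-j}$ times its value. It has density at least $\kappa2^{j-i}$ on $[1,2]$. Put $\theta_j^\pm=\theta\pm\eta/(j+1)$, and consider two conditions.

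(a) Each block $j<i$ has at least two ratios in $(\theta_{j+1}^+,\theta_j^+)$, and at least two in $(\theta_j^-,\theta_{j+1}^-)$.

(b) In block $i$, at most $\beta B-m-1$ ratios are at least $\theta_i^+$, and more than $\beta B$ ratios exceed $\theta_i^-$.

Each count in (a) is binomial, with mean at least $m_j\kappa\eta/(j+2)^2\ge16(j+2)^2/\eta$. By Chebyshev's inequality, it is below two with probability at most $\eta/(4(j+2)^2)$. So (a) fails with probability at most $\eta/2$.

The two counts in (b) have means at most $(\beta-\kappa\zeta)B$ and at least $(\beta+\kappa\zeta)B$, respectively. Their variances are at most $B/4$. Since $\kappa\zeta B/2\ge2m\ge m+1$, Chebyshev's inequality shows that (b) fails with probability at most

$$\frac{2}{\kappa^2\zeta^2B}\le\frac1{2\kappa\zeta m}\le\frac{\eta}{32}.$$

The last step uses $m\ge m_{i-1}\ge16(i+1)^4/(\kappa\eta^2)$. From now on, assume (a) and (b).

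**An exchange argument.** Fix an optimal solution for either value of $b$. We show by downward induction that every block $j$ contains a selected item of ratio below $\theta_j^+$, and an unselected item of ratio above $\theta_j^-$. For $j=i$, this follows from eq.(8) and (b).

Suppose it holds for block $j+1$. Take two items of block $j$ with ratios in $(\theta_{j+1}^+,\theta_j^+)$. If both were unselected, they could replace a selected item of block $j+1$ with ratio below $\theta_{j+1}^+$. This would preserve the weight and increase the value. So one of them is selected.

Next take two items of block $j$ with ratios in $(\theta_j^-,\theta_{j+1}^-)$. If both were selected, replacing them by an unselected item of block $j+1$ with ratio above $\theta_{j+1}^-$ would increase the value. So one of them is unselected. This completes the induction.

Items of block $0$ have weight one. To the optimal solution for $b=0$, we can therefore add such an item of value above $2^{-i}(\theta-\eta)$. From the optimal solution for $b=1$, we can remove such an item of value below $2^{-i}(\theta+\eta)$. These two moves prove the two inequalities. ∎

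*Proof of Theorem 3.* Fix integers $K\ge1$ and $h\ge0$, and put $\lambda=\sqrt K$. An output consists of one configuration of a *counter* and one configuration of each of $h$ *switches*. These components use disjoint features, and all combinations are feasible.

We specify a parameter by a penalty for each feature, with $w$ equal to $-1/\lambda$ times the penalty vector. The perturbed decoder then maximizes $\lambda\,\phi\cdot g$ minus the total penalty, separately in each component.

**The counter.** There are $2^h$ slots. Each slot has groups $j=0,\dots,K$, where group $j$ has level $\lambda+24j/\lambda\le25\lambda$. For a state $a\in\{0,\dots,2^hK\}$ and a slot $p\in\{1,\dots,2^h\}$, let

$$a_p=\min\{K,\max\{0,a-(p-1)K\}\}.$$

A configuration of state $a$ activates exactly one feature in each slot $p$, taken from group $a_p$. The largest value of $\lambda\,\phi\cdot g$ over these configurations is

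$$U(a)=2^h\lambda^2+24a+\sum_pe_{p,a_p}.$$

By Lemma 1, the errors $e_{p,j}$ are independent and satisfy $\mathbb E\,e^{|e_{p,j}|/2}\le4$.

Given a target state $a^*$, put $P(a)=24a+12|a-a^*|$. Give each feature of group $j$ in slot $p$ the penalty $P((p-1)K+j)-P((p-1)K)$. By telescoping, a configuration of state $a$ has total penalty $P(a)-P(0)$.

Let $|a-a^*|=t\ge1$. The two states differ in at most $t$ slots. For $U(a)-P(a)\ge U(a^*)-P(a^*)$ to hold, the absolute values of at most $2t$ independent errors must sum to at least $12t$. By Markov's inequality, this has probability at most $4^{2t}e^{-6t}\le25^{-t}$. So the decoder misses the state $a^*$ with probability at most $2\sum_{t\ge1}25^{-t}=1/12$.

**The switches.** For $i=1,\dots,h$, put

$$\eta_i=\frac1{8(h-i+1)(h-i+2)},\qquad\text{so that}\qquad\sum_i\eta_i<\frac18.$$

Choose disjoint intervals $[\theta_i-\eta_i,\theta_i+\eta_i]\subseteq[1,2]$ that decrease with $i$. Switch $i$ uses the items, weights $u$ and capacity $t$ of Lemma 2, with parameters $(i,\theta_i,\eta_i)$.

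Each item is represented by two groups of level $\lambda$. A configuration activates exactly one feature in their union. The item counts as selected if this feature lies in the first group. We allow the configurations whose selection vector $z$ has $b_i\equiv u\cdot z-t\in\{0,1\}$, and we call $b_i$ the state of the switch.

Let the value of an item be the value of its first group minus that of its second. By Lemma 1, these values meet the hypothesis of Lemma 2. The largest value of $\lambda\,\phi\cdot g$ in state $b$ is $V(b)$, plus a term that does not depend on $b$.

Given a target state $b_i^*$, put

$$P_i=\begin{cases}2^{-i}(\theta_i-\eta_i)&\text{if }b_i^*=1,\\2^{-i}(\theta_i+\eta_i)&\text{if }b_i^*=0.\end{cases}$$

Each feature in the first group of an item receives $P_i$ times the weight of that item as its penalty. Features in second groups receive none. The total penalty is then $P_ib_i$ plus a constant. By Lemma 2, the decoder misses the state $b_i^*$ with probability at most $\eta_i$.

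**The common ordering.** The class of an output is $(a,b_1,\dots,b_h)$. There are $N=(2^hK+1)2^h\ge4^hK$ classes. For each target class we have built a parameter whose perturbed decoder misses it with probability less than $1/12+1/8<1/4$.

Whatever the target, we have

$$P(a+1)-P(a)\ge12>\sum_iP_i\qquad\text{and}\qquad P_i\ge2^{-i}(\theta_i-\eta_i)>\sum_{j>i}P_j.$$

The last inequality holds because the intervals decrease. So every one of these parameters ranks the classes lexicographically, and its score is constant within each class.

Now add $\xi\,(2^{-1},2^{-2},\dots)$ to all the parameters. For small enough $\xi>0$, this preserves the order of the classes and breaks all ties in the same way. By continuity, the success probabilities remain at least $3/4$.

Finally, every output has exactly one active feature in the first slot. Adding a constant to all coordinates of that slot therefore changes neither the ordering nor the decoder. We use this to raise all the norms to a common value.

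**The size.** The total number of items is

$$\sum_{i=1}^hO\big(2^i(h-i+2)^6\big)=O(2^h).$$

Every group has at most $\lceil1/\Psi(25\sqrt K)\rceil=e^{O(K)}$ features. Hence, for an absolute constant $C\ge1$, the construction uses at most $2^he^{CK}$ features, of which at most $e^C2^h$ are active. When $h=0$, exactly one is active. We pad with unused features and distinguish three cases.

- If $s\ge e^C$, take the largest $h$ with $e^C2^h\le s$, and $K=\lfloor\log(\ell/2^h)/C\rfloor\ge1$. Then $2^h>s/(2e^C)$ and $K\ge\log(e\ell/s)/(2C)$.
- If $s<e^C\le\ell$, take $h=0$ and $K=\lfloor(\log\ell)/C\rfloor$. Then $s^2\log(e\ell/s)=O(K)$.
- If $\ell<e^C$, then $s^2\log(e\ell/s)=O(1)$, and a single output with $N=1$ suffices.

This proves statements 1–3.

**The metric.** If $N\le8$, the last assertion holds for any metric, because $T(\pi)$ is nonempty. Otherwise, number the classes modulo $N$. For distinct outputs, let $d=1$ if their class numbers differ by $\pm1$, and $d=1/2$ if not. Put $d(y,y)=0$. All nonzero distances lie in $[1/2,1]$, so $d$ is a metric.

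Apply eq.(1) with $\varepsilon=1/8$ to $w_c$ and to any $y\in\mathcal Y_{c+1}$. We obtain

$$\frac34\le\frac12+\frac12\,\mathbb P\big[T(\pi)\cap(\mathcal Y_c\cup\mathcal Y_{c+2})\ne\emptyset\big]+\frac18.$$

The probability on the right is thus at least $1/4$. Summing over $c$ gives $2\,\mathbb E|T(\pi)|\ge N/4$. ∎

### A.4 Proof of Theorem 4

We start from the PAC-Bayes bound with a standard Gaussian prior ([10, Lemma 4], as stated in [8]). With probability at least $1-\delta/2$, all the posteriors $Q(w)$ satisfy

$$L(Q(w),D)\le\frac1n\sum_{(x,y)\in S}\mathbb E_{y'\sim q_{\alpha w}}[d(y,y')]+\sqrt{\frac{\alpha^2\|w\|_2^2/2+\log(2n/\delta)}{2(n-1)}}.\tag{9}$$

**Bounding the expectation.** We first repeat the margin argument of [10]. Let $\hat y=f_{\alpha w+g}(x)$ and $z=\phi(x,y)-\phi(x,\hat y)$. Then

$$\alpha\,z\cdot w\le-z\cdot g\le\|z\|_1\|g\|_\infty.$$

So $d(y,\hat y)=d_w(x,y,\hat y)$ unless $\|g\|_\infty>\alpha$. That event has probability at most $2\ell e^{-\alpha^2/2}=\|w\|_2^2/n$. Since $\pi(\alpha w,x)=\pi(w,x)$, Theorem 1 gives

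$$\mathbb E_{y'\sim q_{\alpha w}}[d(y,y')]\le\mathbb E\Big[\max_{\hat y\in\mathrm{Rec}(\pi(w,x),g)}d_w(x,y,\hat y)\Big]+\frac{\|w\|_2^2}{n}.\tag{10}$$

**Bounding the deviation.** Condition on $S$. All orderings and margin indicators on $S$ are determined by the signs, in $\{-,0,+\}$, of at most $nr^2$ affine functions of $w$. Any $m$ affine functions on $\mathbb R^k$ have at most $\sum_{j\le k}2^j\binom mj\le(2m+1)^k$ sign patterns. Counting supports as well, the parameters with $\|w\|_0\le k$ produce at most $(3n\ell r^2)^k$ patterns.

For a fixed pattern, the maxima of $d_w$ over the $nJ$ record sets are independent variables in $[0,1]$. Apply Hoeffding's inequality and a union bound over patterns. With probability at least $1-\delta/2$, the expectation of their average exceeds the average by at most the last term in the theorem, for every pattern.

For each training pair, the average of its $J$ maxima is at most the maximum over the union $T(w,x)$. Combining this with eq.(9) and eq.(10) finishes the proof. ∎

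### A.5 Proof of Claim 1

By affine independence, any vector of scores is attained by some $w$, up to a common constant. Fix $i$ and $\xi\in(0,1)$. Give $y_j$ the score $-\xi j$ for $j\le i$, and $-j/\xi$ for $j>i$. These scores induce $\pi$, and $q_w(y_i)\to\mathbb P[y_i\in\mathrm{Rec}(\pi,g)]$ as $\xi\to0$.

Hence $CR(y_i)\ge\mathbb P[y_i\in\mathrm{Rec}(\pi,g)]$ for every $i$. Summing gives $C\ge\rho(\pi)$, and Theorem 1 attains this value. With indicator features, the $g$-scores are independent and identically distributed, so $y_i$ is a record with probability $1/i$. ∎

### A.6 Proof of Claim 2

Use the first inequality in eq.(5). For trees, $s=v-1$ and $r\le v^{v-1}$. For acyclic graphs, $s\le bv$ and $r\le v^{bv}$. For sets, $s=b$ and $r\le(ev/b)^b$. ∎

### A.7 Proof of Claim 3

We show by induction that the list at $u$ consists of the records among all paths from the source to $u$. Appending a common edge preserves both the ordering, including its tie-breaking rule, and differences of $g$-scores. A record at $u$ therefore extends a record at a predecessor, so it appears in the merged list and is kept. Every other path is preceded by a record with at least its $g$-score, so it is discarded.

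After a fixed suffix is appended, the paths to $u$ form a subset of $\mathcal Y(x)$. Passing to a subset cannot increase $\omega$ or $\Delta$, and cannot decrease $\sigma$. By eq.(4), every list has expected length at most $\bar\rho$. Each edge contributes one list to one merge, and merging with a heap costs $O(\log(2E))$ comparisons per entry. ∎

### A.8 Proof of Claim 4

List the points as $a_1,\dots,a_r$ by rank, and translate so that $a_1=0$. Redefine $M_i=\max_{j\le i}(\mu(a_j)/\tau+a_j\cdot g)$, and let $A_i$ be the point attaining it. Eq.(6) still holds, and its right-hand side telescopes as before.

Let $G=\max_ia_i\cdot g\ge0$. The increments of $M_i$ are nonnegative, and their sum is at most $G+\Lambda/\tau$. Therefore

$$\mathbb E\sum_{i=2}^r\|A_i-A_{i-1}\|_2^2\le2\,\mathbb E\sum_{i=2}^r(a_i\cdot g)(M_i-M_{i-1})\le2\,\mathbb E[G(G+\Lambda/\tau)]\le2\Big(\omega^2+\Delta^2+\frac{\omega\Lambda}{\tau}\Big),$$

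where the last step uses the Poincaré inequality. Every Pareto optimum after the first contributes at least $\sigma^2$ to the sum on the left. ∎
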